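\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\EP}{\mathsf{E}_\mathsf{P}}
\newcommand{\EQ}{\mathsf{E}_\mathsf{Q}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\ba}{{\bar\alpha}}
\newcommand{\bl}{{\bar\lambda}}
\newcommand{\proj}[1]{\lvert#1\rangle\langle#1\rvert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\allowdisplaybreaks

\begin{document}
\title{Testing Against Independence at All Rates:\\Quantum States and a Sharp One-Bit Bound\\for the R\'enyi Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
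\maketitle

\begin{abstract}
The achievable error-exponent pairs are determined at all rates for testing a known bipartite quantum state, of finite or infinite dimension, against an unknown product state: a pair is achievable if, and only if, it is achievable against each product state separately.
The formula based on the R\'enyi measure of dependence, which is known to fail at low rates, is shown to be within one bit of the optimal type~II exponent for every state and at every rate, and this constant is sharp.
The underlying approximate-convexity inequality, together with monotonicity, characterizes the error-exponent functions up to limits and a rescaling of the type~I exponent.
In finite dimension, the R\'enyi formula becomes exact if the alternative may contain one change point.
Without a change point it is exact for every pair of bits, but it can fail for a bit and a ternary symbol and for a bit and a qubit.
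\end{abstract}

\section{Introduction}

Let $\set{H}_X$ and $\set{H}_Y$ be separable Hilbert spaces, let $\rho$ be a state on $\set{H}_X \otimes \set{H}_Y$, and let $\set{Q}$ be the set of all product states $\sigma \otimes \tau$.
A joint measurement on $n$ copies of the bipartite system is to decide between the following hypotheses:
\begin{itemize}
\item[0)] The null hypothesis is that the state is $\rho^{\otimes n}$.
\item[1)] The alternative hypothesis is that the state is $\omega^{\otimes n}$, where nothing is known about $\omega$ except that it lies in $\set{Q}$.
\end{itemize}

A test is an operator $0 \le T_n \le 1$, which represents the decision for the null hypothesis.
Following Lapidoth and Pfister \cite{LP}, we call $(\EP,\EQ) \in \reals^2$ achievable if some sequence of tests satisfies
\begin{align}
\liminf_{n \to \infty} -\frac{1}{n} \log \tr[\rho^{\otimes n}(1 - T_n)] &> \EP, \label{eq:defI}\\
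\liminf_{n \to \infty} \inf_{\omega \in \set{Q}} -\frac{1}{n} \log \tr[\omega^{\otimes n} T_n] &> \EQ, \label{eq:defII}
\end{align}
with natural logarithms.
The classical problem of \cite{LP}, where a probability mass function (PMF) $P$ on a finite set $\set{X} \times \set{Y}$ is tested against all product PMFs, is the case where $\rho$ is diagonal in a product basis.

We write $\ba \triangleq 1 - \alpha$ and $\bl \triangleq 1 - \lambda$.
For $\alpha \in (0,1)$, the Petz--R\'enyi divergence and the R\'enyi measure of dependence are
\begin{equation}
D_\alpha(\rho\|\omega) \triangleq -\frac{1}{\ba} \log \tr[\rho^\alpha \omega^\ba], \quad
J_\alpha \triangleq \inf_{\omega \in \set{Q}} D_\alpha(\rho\|\omega).
\end{equation}
The quantum problem has been solved for sufficiently large $\EQ$ \cite{BurriOp}.
Our first theorem solves it at all rates.

\begin{Theorem}
\label{thm:region}
The pair $(\EP,\EQ)$ is achievable if, and only if, for every $\omega \in \set{Q}$ there is an $\alpha \in (0,1)$ with
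\begin{equation}
\alpha \, \EP + \ba \, \EQ < \ba \, D_\alpha(\rho\|\omega). \label{eq:region}
\end{equation}
\end{Theorem}

The point is that $\alpha$ may depend on $\omega$: the condition says that the pair is achievable against each fixed $\omega$.
For general quantum alternatives, such a condition is not sufficient \cite{MSW}.
In finite dimension, every achievable pair is achieved by the generalized likelihood-ratio test of Lemma~\ref{lma:glrt}.

Let $\EP(\EQ)$ be the supremum of the type~I exponents that are achievable together with $\EQ$, and define $\EQ(\EP)$ likewise.

\begin{Corollary}
\label{cor:functions}
The error-exponent functions are
\begin{align}
\EP(\EQ) &= \inf_{\omega \in \set{Q}} \sup_{\alpha \in (0,1)} \frac{\ba}{\alpha} \bigl(D_\alpha(\rho\|\omega) - \EQ\bigr),\\
\EQ(\EP) &= \inf_{\omega \in \set{Q}} \sup_{\alpha \in (0,1)} \Bigl[D_\alpha(\rho\|\omega) - \frac{\alpha}{\ba} \, \EP\Bigr].
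\end{align}
\end{Corollary}

Exchanging the infimum and the supremum yields the \emph{R\'enyi formulas}
\begin{align}
\EP^{**}(\EQ) &\triangleq \sup_{\alpha \in (0,1)} \frac{\ba}{\alpha} \bigl(J_\alpha - \EQ\bigr),\\
\EQ^{**}(\EP) &\triangleq \sup_{\alpha \in (0,1)} \Bigl[J_\alpha - \frac{\alpha}{\ba} \, \EP\Bigr].
\end{align}
(By Lemma~\ref{lma:hull}, these are the Fenchel biconjugates.)
A computer-assisted $3 \times 3$ example in \cite{LP} shows that they need not be exact; the violation of convexity is estimated there to be about $10^{-7}$.
The remaining theorems determine how far the formulas can be off, in what way, and for which alphabets.
Let $h(\lambda) \triangleq -\lambda \log \lambda - \bl \log \bl$.

\begin{Theorem}
\label{thm:onebit}
For every state $\rho$, the function $g = \EQ(\cdot)$ satisfies
\begin{equation}
g(\lambda a + \bl a') \le \lambda \, g(a) + \bl \, g(a') + h(\lambda) \label{eq:hconvex}
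\end{equation}
for all $a$, $a'$, and $\lambda \in (0,1)$.
Moreover, at all rates,
\begin{gather}
\EQ^{**}(\EP) \le \EQ(\EP) \le \EQ^{**}(\EP) + \log 2, \label{eq:onebitQ}\\
\EP(\EQ + \log 2) \le \EP^{**}(\EQ) \le \EP(\EQ). \label{eq:onebitP}
\end{gather}
The constant $\log 2$ cannot be lowered, even for PMFs.
\end{Theorem}

Up to the scale of the type~I exponent, \eqref{eq:hconvex} is all that remains of convexity.

\begin{Theorem}
\label{thm:shapes}
A function $g\colon (0,\infty) \to [0,\infty)$ is nonincreasing and satisfies \eqref{eq:hconvex} if, and only if, there are PMFs $P^{(N)}$ on finite sets and numbers $c_N > 0$ such that the associated error-exponent functions satisfy
\begin{equation}
\lim_{N \to \infty} \EQ^{(N)}(c_N a) = g(a) \quad \text{for all } a > 0. \label{eq:shapes}
\end{equation}
The same is true with quantum states in place of PMFs.
\end{Theorem}

A slightly larger alternative gives $J_\alpha$ an exact operational meaning on the entire range $\alpha \in (0,1)$.

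\begin{Theorem}
\label{thm:change}
Let $\set{H}_X$ and $\set{H}_Y$ be finite-dimensional.
If the infimum in \eqref{eq:defII} is extended to all states $\omega^{\otimes k} \otimes \omega'^{\otimes (n-k)}$ with $\omega,\omega' \in \set{Q}$ and $0 \le k \le n$, then the error-exponent functions become $\EP^{**}(\cdot)$ and $\EQ^{**}(\cdot)$.
\end{Theorem}

Finally, we identify the systems for which the R\'enyi formulas are always exact in the original problem.

\begin{Theorem}
\label{thm:alphabets}
The R\'enyi formulas are exact at all rates for all PMFs on $\set{X} \times \set{Y}$ if, and only if, one of the sets is a singleton or both are binary.
They are exact at all rates for all states on $\set{H}_X \otimes \set{H}_Y$ if, and only if, one of the spaces is one-dimensional.
\end{Theorem}

Section~\ref{sec:prelim} collects our tools, and Section~\ref{sec:related} discusses earlier work.
Theorem~\ref{thm:region} is proved in Section~\ref{sec:pairs}; the inequalities of Theorem~\ref{thm:onebit} and Theorem~\ref{thm:change} in Section~\ref{sec:renyi}; Theorem~\ref{thm:shapes} and the sharpness of $\log 2$ in Section~\ref{sec:shapes}; and Theorem~\ref{thm:alphabets} in Section~\ref{sec:small}.
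Three lemmas are proved in the Appendix.
None of the proofs needs a computer.

\section{Preliminaries}
\label{sec:prelim}

For $\omega \in \set{Q}$, let $\psi_\omega(\alpha) \triangleq -\log \tr[\rho^\alpha \omega^\ba]$ and
\begin{equation}
\set{S}_\omega \triangleq \{(a,b) : \alpha a + \ba b \ge \psi_\omega(\alpha) \ \forall \alpha \in (0,1)\}.
\end{equation}
Theorem~\ref{thm:region} states that the set of nonachievable pairs is
\begin{equation}
\set{S} \triangleq \bigcup_{\omega \in \set{Q}} \set{S}_\omega.
\end{equation}
Since $\psi_\omega \ge 0$, this set lies in $[0,\infty)^2$.
It is an upper set: increasing the coordinates of one of its points yields another of its points.

Let $A$ and $B$ be positive trace-class operators with orthonormal eigenbases $\{e_i\}$ and $\{f_j\}$ and eigenvalues $\{a_i\}$ and $\{b_j\}$.
Their Nussbaum--Szko\l{}a measures \cite{NS} are
\begin{equation}
p(i,j) \triangleq a_i \lvert\langle e_i|f_j\rangle\rvert^2, \quad q(i,j) \triangleq b_j \lvert\langle e_i|f_j\rangle\rvert^2,
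\end{equation}
and $\sum p^\alpha q^\ba = \tr[A^\alpha B^\ba]$.
In particular, $\psi_\omega$ is either identically $+\infty$ or concave and differentiable on $(0,1)$.
The overlap $m(A,B) \triangleq \sum \min\{p,q\}$ does not depend on the choice of the eigenbases and satisfies
\begin{gather}
m(A,B) \le \tr[A^\alpha B^\ba], \label{eq:mupper}\\
m(A \otimes A', B \otimes B') \ge m(A,B) \, m(A',B'), \label{eq:msuper}\\
\lim_{n \to \infty} m(A^{\otimes n},B^{\otimes n})^{1/n} = \inf_{\alpha \in (0,1)} \tr[A^\alpha B^\ba]. \label{eq:chernoff}
\end{gather}
The first two relations hold termwise.
The third is Chernoff's theorem for the finite measures $p$ and $q$, i.e., Cram\'er's theorem \cite[Theorem~2.2.3]{DZ} applied to $\log(p/q)$ on their common support.

We use three facts about $t \mapsto t^\alpha$ for $\alpha \in (0,1)$.
It is operator monotone and operator concave \cite{Bhatia};
it satisfies $\Pi B^\alpha \Pi \le (\Pi B \Pi)^\alpha$ for every projection $\Pi$ \cite{Hansen}; and
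$\lVert A^\alpha - B^\alpha \rVert_{1/\alpha} \le \lVert A - B \rVert_1^\alpha$ in the Schatten norms \cite{BKS}.
By the last fact and H\"older's inequality, $\tr[A^\alpha B^\ba]$ is jointly continuous in trace norm.

For a PMF $R$ on $\set{X} \times \set{Y}$, let $I(R) \triangleq D(R\|R_X R_Y)$.
This is the minimum of $D(R\|Q)$ over the product PMFs $Q$, and it is attained only by $Q = R_X R_Y$.
By \cite[Theorem~1]{LP}, the nonachievable pairs for a PMF $P$ form the set
\begin{equation}
\{(a,b) : D(R\|P) \le a \text{ and } I(R) \le b \text{ for some } R\}. \label{eq:classical}
\end{equation}
If $R_\alpha$ is the PMF proportional to $P^\alpha Q^\ba$, then
\begin{equation}
\alpha D(R\|P) + \ba D(R\|Q) = D(R\|R_\alpha) - \log \textstyle\sum P^\alpha Q^\ba. \label{eq:gibbs}
\end{equation}

Two lemmas will be used repeatedly.

\begin{Lemma}
\label{lma:tangent}
If $\psi_\omega$ is finite and $\alpha \in (0,1)$, then exactly one $(a,b) \in \set{S}_\omega$ satisfies $\alpha a + \ba b = \psi_\omega(\alpha)$.
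It is determined by $a - b = \psi_\omega'(\alpha)$.
\end{Lemma}

\begin{proof}
The pair $(a,b)$ lies in $\set{S}_\omega$ if, and only if, the affine function $\gamma \mapsto \gamma a + (1-\gamma) b$ majorizes $\psi_\omega$.
The only affine majorant that touches $\psi_\omega$ at $\alpha$ is the tangent.
\end{proof}

\begin{Lemma}
\label{lma:ns}
For positive trace-class operators $A$ and $B$ and every test $T$,
\begin{equation}
\tr[A(1-T)] + \tr[BT] \ge \tfrac{1}{2} \, m(A,B). \label{eq:nslower}
\end{equation}
In finite dimension, the projection $T$ onto the positive eigenspace of $A - B$ satisfies
\begin{equation}
\tr[A(1-T)] + \tr[BT] \le 5 \, m(A,B). \label{eq:nsupper}
\end{equation}
\end{Lemma}

\begin{proof}
See the Appendix.
\end{proof}

\section{Related Work}
\label{sec:related}

The measure $J_\alpha$ was introduced for PMFs in \cite{TwoMeasures,TH}.
Tomamichel and Hayashi \cite{TH} proved the R\'enyi formula, with orders in $(\frac{1}{2},1)$, for sufficiently large $\EQ$ and asked about the remaining rates.
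Lapidoth and Pfister \cite{LP} found the region \eqref{eq:classical}, identified the R\'enyi formulas as biconjugates, and gave the counterexample mentioned above.
For PMFs, the first formula of Corollary~\ref{cor:functions} also appears there.

For two fixed quantum states, the error-exponent trade-off is given by the quantum Hoeffding bound \cite{Hayashi,Nagaoka,ANSV}.
Hayashi and Tomamichel \cite{HT} treated product alternatives with one known factor.
For two unknown factors, Berta, Brand\~ao, and Hirche \cite{BBH} found the Stein exponent, and Burri \cite{BurriOp} extended the high-rate result of \cite{TH} to finite-dimensional states.
Schmitt, Girardi, and Burri \cite{Tumula} studied the reversed quantities, which concern the end of the curve where $\EQ$ tends to zero.
To our knowledge, the quantum trade-off at the intermediate rates was not known.

Two obstacles arise at these rates.
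A bound that uses a single order $\alpha$ cannot go beyond the R\'enyi formula.
And quantum tests against different alternatives cannot in general be combined: Mosonyi, Szil\'agyi, and Weiner \cite{MSW} showed that the composite exponents can be smaller than the worst pairwise exponents even if the alternative consists of two states.
See also \cite{HayashiFang} for composite exponents that are governed by a divergence other than that of Petz.

Our test uses a universal operator of the kind found in \cite{HayashiUniversal,HT}, and we decompose it into rotated highest-weight projections as in Keyl's estimation scheme \cite{Keyl}.
For a fixed order, the asymptotic optimality of the universal state is due to Burri \cite[Theorem~2(l)]{BurriProp}.
The new step is to choose the order separately for each local rotation, which \eqref{eq:nsupper} makes possible.
We claim no novelty for Lemma~\ref{lma:ns}: \eqref{eq:nslower} is from \cite{NS}; Li \cite{Li} proved \eqref{eq:nsupper} with a factor that is polynomial in the number of distinct eigenvalues, which would suffice here; and related dimension-free comparisons appear in \cite{Nuradha}.

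The inner-product construction in Lemma~\ref{lma:atom} is standard in communication complexity \cite{CG}.
Deducing convexity from the uniqueness of Lagrangian minimizers, as in Section~\ref{sec:small}, is a device that Yu \cite{Yu} applied to other functions of the doubly symmetric binary source.

\section{Achievable Error-Exponent Pairs}
\label{sec:pairs}

We first treat finite dimensions $d_X$ and $d_Y$, then remove this restriction, and then prove the converse.

Let $\set{H}$ have dimension $d < \infty$.
By Schur--Weyl duality, $\set{H}^{\otimes n} = \bigoplus_\mu \set{V}_\mu \otimes \set{W}_\mu$, where $\mu$ ranges over the partitions of $n$ into at most $d$ parts, and $U^{\otimes n}$ acts irreducibly on $\set{V}_\mu$ and trivially on $\set{W}_\mu$.
The weight $\mu$ occurs once in $\set{V}_\mu$ and majorizes all its other weights, and the dimensions $v_\mu \triangleq \dim \set{V}_\mu$ satisfy $\sum_\mu v_\mu \le (n+1)^{d^2}$ \cite{HayashiBook}.
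Let $\Lambda_\mu$ project onto the summand $\mu$, and let
\begin{equation}
q_\mu \triangleq \prod_{i=1}^d (\mu_i/n)^{\mu_i} \ge d^{-n}.
\end{equation}
For a unitary $U$, let $\sigma_{\mu,U} \triangleq U \diag(\mu/n) \, U^\dagger$, and let $\Pi_{\mu,U}$ project onto the span of the vectors $U^{\otimes n} \lvert x_1,\ldots,x_n\rangle$ in which each symbol $i$ occurs $\mu_i$ times.

\begin{Lemma}
\label{lma:schur}
For every state $\sigma$ on $\set{H}$ and every $\alpha \in (0,1)$,
\begin{align}
\sigma^{\otimes n} &\le \textstyle\sum_\mu q_\mu \Lambda_\mu, \label{eq:swa}\\
\Lambda_\mu &\le v_\mu \textstyle\int \Pi_{\mu,U} \, dU, \label{eq:swb}\\
q_\mu^\ba \, \Pi_{\mu,U} &\le (\sigma_{\mu,U}^\ba)^{\otimes n}, \label{eq:swc}
\end{align}
where $dU$ is the Haar probability measure.
\end{Lemma}

\begin{proof}
The operator $\sigma^{\otimes n}$ commutes with $\Lambda_\mu$.
If $\sigma$ has eigenvalues $s_1 \ge \cdots \ge s_d$, then the largest eigenvalue of $\sigma^{\otimes n}$ on the summand $\mu$ is $\prod_i s_i^{\mu_i} \le q_\mu$, which proves \eqref{eq:swa}.
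Next, $\Pi_{\mu,U}$ commutes with $\Lambda_\mu$, and $\Pi_{\mu,U} \Lambda_\mu$ is the projection onto the rotated highest-weight vector of $\set{V}_\mu$, tensored with the identity on $\set{W}_\mu$.
By Schur's lemma its average is $\Lambda_\mu / v_\mu$, which proves \eqref{eq:swb}.
Finally, \eqref{eq:swc} holds because $\sigma_{\mu,U}^{\otimes n}$ acts on the range of $\Pi_{\mu,U}$ as the scalar $q_\mu$.
\end{proof}

With $\mu$ referring to $\set{H}_X$ and $\nu$ to $\set{H}_Y$, define
\begin{equation}
\Omega_n \triangleq \sum_{\mu,\nu} q_\mu q_\nu \, \Lambda_\mu \otimes \Lambda_\nu, \quad \eta_n \triangleq (n+1)^{d_X^2 + d_Y^2}.
\end{equation}
By \eqref{eq:swa}, $\omega^{\otimes n} \le \Omega_n$ for all $\omega \in \set{Q}$.
This operator plays the role of the maximized likelihood.

\begin{Lemma}[Generalized Likelihood-Ratio Test]
\label{lma:glrt}
In finite dimension, let $T_n$ project onto the positive eigenspace of $\rho^{\otimes n} - e^{n(\EQ - \EP)} \Omega_n$, and let
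\begin{equation}
\kappa \triangleq \sup_{\omega \in \set{Q}} \inf_{\alpha \in (0,1)} e^{\alpha \EP + \ba \EQ} \tr[\rho^\alpha \omega^\ba].
\end{equation}
Then, for all $n$ and all $\omega \in \set{Q}$,
\begin{equation}
e^{n\EP} \tr[\rho^{\otimes n}(1-T_n)] + e^{n\EQ} \tr[\omega^{\otimes n} T_n] \le 5 \eta_n \kappa^n. \label{eq:glrt}
\end{equation}
If $(\EP,\EQ) \notin \set{S}$, then these tests achieve $(\EP,\EQ)$.
\end{Lemma}

\begin{proof}
Let $A \triangleq e^{n\EP} \rho^{\otimes n}$ and $B \triangleq e^{n\EQ} \Omega_n$.
By \eqref{eq:nsupper}, the left-hand side of \eqref{eq:glrt} is at most $5 \, m(A,B)$.
Let $b_{\mu\nu} \triangleq e^{n\EQ} q_\mu q_\nu$, and let $A_{\mu\nu}$ result from applying $t \mapsto \min\{t,b_{\mu\nu}\}$ to $A$.
Then,
\begin{align}
m(A,B) &= \sum_{\mu,\nu} \tr[A_{\mu\nu} (\Lambda_\mu \otimes \Lambda_\nu)] \label{eq:glrta}\\
&\le \sum_{\mu,\nu} v_\mu v_\nu \max_{U,V} \tr[A_{\mu\nu} (\Pi_{\mu,U} \otimes \Pi_{\nu,V})], \label{eq:glrtb}
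\end{align}
where \eqref{eq:glrta} is the definition of $m$ in an eigenbasis of $B$, and \eqref{eq:glrtb} follows from \eqref{eq:swb}.
Fix $\mu$, $\nu$, $U$, and $V$, and consider the product state $\tilde\omega \triangleq \sigma_{\mu,U} \otimes \sigma_{\nu,V}$.
For every $\alpha \in (0,1)$,
\begin{align}
&\tr[A_{\mu\nu} (\Pi_{\mu,U} \otimes \Pi_{\nu,V})] \nonumber\\*
&\quad\le b_{\mu\nu}^\ba \tr[A^\alpha (\Pi_{\mu,U} \otimes \Pi_{\nu,V})] \label{eq:glrtc}\\
&\quad\le \bigl(e^{\alpha \EP + \ba \EQ} \tr[\rho^\alpha \tilde\omega^\ba]\bigr)^n, \label{eq:glrtd}
\end{align}
where \eqref{eq:glrtc} holds because $\min\{t,b\} \le t^\alpha b^\ba$, and \eqref{eq:glrtd} follows from \eqref{eq:swc}.
Optimizing $\alpha$ for this particular $\tilde\omega$ bounds the trace by $\kappa^n$.
With \eqref{eq:glrtb}, this proves \eqref{eq:glrt}.

The infimum in the definition of $\kappa$ is upper semicontinuous on the compact set $\set{Q}$, so the supremum is attained.
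Hence $(\EP,\EQ) \notin \set{S}$ implies $\kappa < 1$, and \eqref{eq:glrt} yields \eqref{eq:defI} and \eqref{eq:defII}.
\end{proof}

\begin{Lemma}
\label{lma:infinite}
For separable Hilbert spaces, too, every pair outside $\set{S}$ is achievable.
\end{Lemma}

\begin{proof}
See the Appendix.
\end{proof}

\begin{Lemma}
\label{lma:converse}
No pair in $\set{S}$ is achievable.
\end{Lemma}

\begin{proof}
Let $(a,b) \in \set{S}_\omega$.
By \eqref{eq:chernoff},
\begin{equation}
m\bigl(e^{na} \rho^{\otimes n}, e^{nb} \omega^{\otimes n}\bigr) \ge e^{-o(n)}. \label{eq:msubexp}
\end{equation}
By \eqref{eq:nslower}, the sum $e^{na} \tr[\rho^{\otimes n}(1-T_n)] + e^{nb} \tr[\omega^{\otimes n} T_n]$ therefore cannot decay exponentially, as it would if the tests achieved $(a,b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:region} and Corollary~\ref{cor:functions}]
Lemmas~\ref{lma:glrt}--\ref{lma:converse} prove the theorem.
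It follows that
\begin{align}
\EP(b) &= \inf \{a : (a,b) \in \set{S}\}, \label{eq:EPS}\\
\EQ(a) &= \inf \{b : (a,b) \in \set{S}\}. \label{eq:EQS}
\end{align}
Solving the inequalities that define $\set{S}_\omega$ for $a$ or for $b$ gives the corollary.
\end{proof}

\section{Error-Exponent Functions and $J_\alpha$}
\label{sec:renyi}

We begin by identifying the R\'enyi formulas with the convex hull of $\set{S}$.

\begin{Lemma}
\label{lma:hull}
The sets $\set{S}$ and $\conv \set{S}$ are closed, every point of $\conv \set{S}$ is a convex combination of two points of $\set{S}$, and
\begin{equation}
\conv \set{S} = \{(a,b) : \alpha a + \ba b \ge \ba J_\alpha \ \forall \alpha \in (0,1)\}. \label{eq:hull}
\end{equation}
Consequently, replacing $\set{S}$ with $\conv \set{S}$ in \eqref{eq:EPS} and \eqref{eq:EQS} yields $\EP^{**}(\cdot)$ and $\EQ^{**}(\cdot)$, and the R\'enyi formulas are exact at all rates if, and only if, $\set{S}$ is convex.
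\end{Lemma}

\begin{proof}
The set $\set{S}$ is closed because the strict inequalities in \eqref{eq:defI} and \eqref{eq:defII} make its complement open.
It is nonempty by Lemma~\ref{lma:tangent} applied to a faithful $\omega$.
As an upper set it is connected, so two points suffice by the Fenchel--Eggleston theorem \cite[Theorem~18]{Eggleston}.

Suppose that $\lambda_k z_k + (1-\lambda_k) z_k' \to z$ with $z_k,z_k' \in \set{S}$ and $\lambda_k \ge \frac{1}{2}$.
Since $\set{S} \subseteq [0,\infty)^2$, we may assume that $\lambda_k$ and $z_k$ converge.
If $\lambda_k \to 1$, then $z$ dominates $\lim z_k$ and lies in $\set{S}$.
Otherwise $z_k'$ converges as well.
Thus, $\conv \set{S}$ is closed.

A point outside the closed convex upper set $\conv \set{S}$ is strictly separated from it by a functional $\alpha a + \ba b$ with $\alpha \in [0,1]$.
Since $\set{S} \subseteq [0,\infty)^2$, an $\alpha \in \{0,1\}$ can be perturbed into $(0,1)$.
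By Lemma~\ref{lma:tangent}, the infimum of this functional over $\set{S}$ is $\ba J_\alpha$.
This proves \eqref{eq:hull}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:hconvex}--\eqref{eq:onebitP}]
Let $\omega = \sigma \otimes \tau$, $\omega' = \sigma' \otimes \tau'$, and
\begin{equation}
\hat\omega \triangleq (\lambda \sigma + \bl \sigma') \otimes (\lambda \tau + \bl \tau') \ge \lambda (\lambda \omega) + \bl (\bl \omega').
\end{equation}
For every $\alpha \in (0,1)$,
\begin{align}
\tr[\rho^\alpha \hat\omega^\ba] &\ge \lambda \cdot \lambda^\ba e^{-\psi_\omega(\alpha)} + \bl \cdot \bl^\ba e^{-\psi_{\omega'}(\alpha)} \label{eq:mixa}\\
&\ge e^{-\ba h(\lambda) - \lambda \psi_\omega(\alpha) - \bl \psi_{\omega'}(\alpha)}, \label{eq:mixb}
\end{align}
where \eqref{eq:mixa} follows from operator monotonicity and concavity, and \eqref{eq:mixb} from the inequality of arithmetic and geometric means.
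Hence, if $(a,b) \in \set{S}_\omega$ and $(a',b') \in \set{S}_{\omega'}$, then
\begin{equation}
\bigl(\lambda a + \bl a', \, \lambda b + \bl b' + h(\lambda)\bigr) \in \set{S}_{\hat\omega}.
\end{equation}
This proves \eqref{eq:hconvex}.
Since two points suffice in Lemma~\ref{lma:hull} and $h(\lambda) \le \log 2$, it also shows that
\begin{equation}
\conv \set{S} + (0,\log 2) \subseteq \set{S} \subseteq \conv \set{S}, \label{eq:sandwich}
\end{equation}
which is equivalent to each of \eqref{eq:onebitQ} and \eqref{eq:onebitP}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:change}]
We show that the nonachievable pairs now form $\conv \set{S}$.
Let $(\EP,\EQ) = \lambda (a,b) + \bl (a',b')$ with $(a,b) \in \set{S}_\omega$ and $(a',b') \in \set{S}_{\omega'}$, and let $k \triangleq \lfloor \lambda n \rfloor$.
Then, $n\EP = ka + (n-k)a' + O(1)$, and likewise for $n\EQ$.
By \eqref{eq:msuper} and \eqref{eq:msubexp},
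\begin{equation}
m\bigl(e^{n\EP} \rho^{\otimes n}, e^{n\EQ} \omega^{\otimes k} \otimes \omega'^{\otimes (n-k)}\bigr) \ge e^{-o(n)},
\end{equation}
so the pair is not achievable by \eqref{eq:nslower}.

Now let $(\EP,\EQ) \notin \conv \set{S}$.
By \eqref{eq:hull}, $\delta \triangleq \ba J_\alpha - \alpha \EP - \ba \EQ$ is positive for some $\alpha$.
Let $d \triangleq d_X d_Y$, fix $L > (\log d)/\delta$, and split the copies into $L$ consecutive blocks of lengths $n_j \le \lceil n/L \rceil$.
At most one block is affected by the change point, and every state on that block is bounded by the identity, hence by $d^{n_j} \Omega_{n_j}$.
All the alternatives are thus bounded by
\begin{equation}
\Omega' \triangleq d^{\lceil n/L \rceil} \, \Omega_{n_1} \otimes \cdots \otimes \Omega_{n_L}.
\end{equation}
By \eqref{eq:swb} and \eqref{eq:swc}, $\tr[(\rho^\alpha)^{\otimes n_j} \Omega_{n_j}^\ba] \le \eta_n e^{-n_j \ba J_\alpha}$.
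By \eqref{eq:nsupper} and \eqref{eq:mupper}, some test therefore satisfies
\begin{multline}
e^{n\EP} \tr[\rho^{\otimes n}(1-T_n)] + e^{n\EQ} \tr[\Omega' T_n]\\
\le 5 \, \eta_n^L \, d^{\lceil n/L \rceil} e^{-n\delta},
\end{multline}
and the right-hand side decays exponentially.
\end{proof}

\begin{Remark}
The proofs of Theorem~\ref{thm:region} and of \eqref{eq:hconvex}--\eqref{eq:onebitP} apply equally to products of $r$ factors.
The only substantive change is that $\hat\omega \ge \lambda^r \omega + \bl^r \omega'$, so $h(\lambda)$ and $\log 2$ are multiplied by $r - 1$.
\end{Remark}

\section{Which Error-Exponent Functions Occur}
\label{sec:shapes}

The building blocks for Theorem~\ref{thm:shapes} are PMFs whose mutual information cannot be lowered at moderate cost.

\begin{Lemma}
\label{lma:atom}
For all $\gamma \ge 0$, $s \in (0,1]$, and $\epsilon > 0$, there is a PMF $P$ on a finite product set such that $I(P) \le \gamma + \epsilon$ and, for all $R$,
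\begin{equation}
I(R) + s \, D(R\|P) \ge \gamma - \epsilon.
\end{equation}
\end{Lemma}

\begin{proof}
See the Appendix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shapes}]
Monotonicity and \eqref{eq:hconvex} hold for every state, and they are preserved under rescaling of the argument and under pointwise limits.
It remains to construct PMFs for a given nonincreasing $g$ that satisfies \eqref{eq:hconvex}.

Such a $g$ is continuous.
Indeed, fix $a < x$ and let $\lambda \to 0$ in \eqref{eq:hconvex}: taking $a' = x$ gives $g(x-) \le g(x)$, and choosing $a'$ such that $\lambda a + \bl a' = x$ gives $g(x) \le g(x+)$.
By induction and the grouping property of entropy, every finitely supported PMF $r$ satisfies
\begin{equation}
g\Bigl(\sum_j r_j a_j\Bigr) \le \sum_j r_j \, g(a_j) + H(r). \label{eq:multi}
\end{equation}

For $j = 1,\ldots,N^2$, let $P_j$ be given by Lemma~\ref{lma:atom} with $\gamma = g(j/N)$, $s = N^{-2}$, and $\epsilon = N^{-1}$.
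Place the $P_j$ on pairwise disjoint $X$-alphabets and pairwise disjoint $Y$-alphabets, and define
\begin{equation}
P^{(N)} \triangleq \sum_j w_j P_j, \quad w_j \triangleq e^{-(j-1)}/Z, \quad c_N \triangleq N,
\end{equation}
where the normalizing constant satisfies $0 \le \log Z < 1$.
Every $R$ at finite divergence from $P^{(N)}$ has the form $\sum_j r_j R_j$ with $R_j$ supported on block $j$.
Since the block index is a function of $X$ and also of $Y$,
\begin{align}
D(R\|P^{(N)}) &= D(r\|w) + \textstyle\sum_j r_j D(R_j\|P_j), \label{eq:blockD}\\
I(R) &= H(r) + \textstyle\sum_j r_j I(R_j). \label{eq:blockI}
\end{align}

Fix $a > 0$.
For large $N$, the choice $R = P_j$ with $j = \lfloor Na \rfloor$ has $D(R\|P^{(N)}) \le Na$ and $I(R) \le g(j/N) + 1/N$.
By \eqref{eq:classical}, $\limsup_N \EQ^{(N)}(Na) \le g(a)$.

Conversely, let $D(R\|P^{(N)}) \le Na$.
By \eqref{eq:blockD} and because $H(r) \le 2 \log N$,
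\begin{equation}
\sum_j r_j \, j \le Na + 1 + 2 \log N, \label{eq:meanj}
\end{equation}
and $\sum_j r_j D(R_j\|P_j) \le Na$.
Therefore,
\begin{align}
I(R) &\ge H(r) + \sum_j r_j \, g(j/N) - \frac{1 + a}{N} \label{eq:shapea}\\
&\ge g\Bigl(a + \frac{1 + 2 \log N}{N}\Bigr) - \frac{1 + a}{N}, \label{eq:shapeb}
\end{align}
where \eqref{eq:shapea} follows from \eqref{eq:blockI} and Lemma~\ref{lma:atom}, and \eqref{eq:shapeb} from \eqref{eq:multi}, \eqref{eq:meanj}, and monotonicity.
The right-hand side tends to $g(a)$, which proves \eqref{eq:shapes}.
\end{proof}

\begin{proof}[Proof of the sharpness in Theorem~\ref{thm:onebit}]
Consider
\begin{equation}
g(a) \triangleq \min_{0 \le t \le \min\{a,1\}} \bigl[(1-t) \log 4 + h(t)\bigr].
\end{equation}
It is nonincreasing, and it satisfies \eqref{eq:hconvex} because $h(\lambda t + \bl t') \le \lambda h(t) + \bl h(t') + h(\lambda)$.
The expression in brackets is concave and equals $\log 4$ at $t = 0$ and at $t = \frac{1}{2}$.
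Hence $g = \log 4$ on $(0,\frac{1}{2}]$, while $g(1) = 0$.

Take PMFs as in \eqref{eq:shapes}, fix $\delta \in (0,\frac{1}{2})$, and let $\lambda \triangleq 1/(2 - 2\delta)$, so that $\lambda \delta + \bl = \frac{1}{2}$.
The R\'enyi formula is a convex minorant, so at $\EP = c_N/2$ it is at most
\begin{equation}
\lambda \, \EQ^{(N)}(c_N \delta) + \bl \, \EQ^{(N)}(c_N) \to \lambda \log 4,
\end{equation}
whereas $\EQ^{(N)}(c_N/2) \to \log 4$.
As $\delta \to 0$, the difference of the limits tends to $\log 2$.
\end{proof}

\section{Small Alphabets and Two Examples}
\label{sec:small}

Let $\ell_\alpha$ denote the line $\{(a,b) : \alpha a + \ba b = \ba J_\alpha\}$.

\begin{Lemma}
\label{lma:criterion}
If every $\ell_\alpha$ with $\alpha \in (0,1)$ contains at most one point of $\set{S}$, then $\set{S}$ is convex.
If some $\ell_\alpha$ contains exactly two, then it is not.
\end{Lemma}

\begin{proof}
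The second claim is clear.
For the first, suppose that some point of $\conv \set{S}$ is not in $\set{S}$.
Below it lies a point $z$ of $\conv \set{S}$ that is minimal in the coordinatewise order, and $z \notin \set{S}$.
By Lemma~\ref{lma:hull}, $z$ lies strictly between two points of $\set{S}$, and by minimality the segment joining them has finite negative slope.
A line that supports $\conv \set{S}$ at $z$ contains this segment and is thus some $\ell_\alpha$.
\end{proof}

For a PMF $P$, by \eqref{eq:classical}, the points of $\set{S}$ on $\ell_\alpha$ are the pairs $(D(R\|P),I(R))$ for which $R$ minimizes
\begin{equation}
F_\alpha(R) \triangleq \alpha D(R\|P) + \ba I(R).
\end{equation}
By \eqref{eq:gibbs}, these minimizers are the PMFs $R \propto P^\alpha Q^\ba$ for which the product PMF $Q$ maximizes $\sum P^\alpha Q^\ba$, and they satisfy $Q = R_X R_Y$.

\begin{Lemma}
\label{lma:binary}
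For every PMF on $\{\pm 1\}^2$, the set $\set{S}$ is convex.
\end{Lemma}

\begin{proof}
Assume first that $P(x,y) \propto e^{\theta_0 xy + \theta_1 x + \theta_2 y}$ with $\theta_0 \ne 0$ and $\lvert\theta_1\rvert \ne \lvert\theta_2\rvert$.
By relabeling symbols and exchanging $X$ and $Y$, we can arrange that $\theta_0 > 0$, $\theta_1 + \theta_2 > 0$, and $\theta_1 > \theta_2$.
Fix $\alpha \in (0,1)$.
By Lemma~\ref{lma:criterion}, it suffices to show that $F_\alpha$ has a unique minimizer.

Every $Q$ that maximizes $\sum P^\alpha Q^\ba$ has full support, because $t^\ba$ has infinite slope at zero.
A minimizer thus has the form $R(x,y) \propto e^{\alpha\theta_0 xy + ux + vy}$.
Computing its marginals and using $R \propto P^\alpha (R_X R_Y)^\ba$, we obtain
\begin{equation}
u = \theta_1 + f(v), \quad v = \theta_2 + f(u), \label{eq:fixed}
\end{equation}
where $f$ is the odd function
\begin{align}
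f(t) &\triangleq \frac{\ba}{2\alpha} \log \frac{\cosh(t + \alpha\theta_0)}{\cosh(t - \alpha\theta_0)},\\
f'(t) &= \frac{\ba}{\alpha} \cdot \frac{\sinh(2\alpha\theta_0)}{\cosh(2t) + \cosh(2\alpha\theta_0)}.
\end{align}
Exchanging the masses $R(1,1)$ and $R(-1,-1)$ preserves $I(R)$.
Since $P(1,1) > P(-1,-1)$, it would reduce $D(R\|P)$ if $R(1,1)$ were the smaller of the two.
Hence $u + v \ge 0$.

Let $\phi(t) \triangleq t + f(t)$, an odd increasing bijection of $\reals$, and let $\delta \triangleq (\theta_1 - \theta_2)/2$.
Subtracting the equations in \eqref{eq:fixed} shows that, for some $s \ge 0$,
\begin{equation}
u = \phi^{-1}(s + \delta), \quad v = \phi^{-1}(s - \delta). \label{eq:curve}
\end{equation}
Regard \eqref{eq:curve} as defining functions of $s$.
Adding the equations in \eqref{eq:fixed} gives
\begin{equation}
\Psi(s) \triangleq u + v - f(u) - f(v) = \theta_1 + \theta_2 > 0. \label{eq:Psi}
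\end{equation}
Here $\Psi(0) = 0$ and
\begin{equation}
\Psi'(s) = \frac{2 \, \bigl(1 - f'(u) f'(v)\bigr)}{(1 + f'(u)) (1 + f'(v))}.
\end{equation}
The function $L \triangleq -\log f'$ is even and strictly convex, and $u > \lvert v \rvert$ for $s > 0$.
Thus, $L'(u) > \lvert L'(v) \rvert$ and $f'(u) < f'(v)$, so
\begin{equation}
\frac{d}{ds} \bigl[L(u) + L(v)\bigr] = \frac{L'(u)}{1 + f'(u)} + \frac{L'(v)}{1 + f'(v)} > 0.
\end{equation}
The product $f'(u) f'(v)$ is therefore strictly decreasing, and $\Psi'$ can change its sign on $(0,\infty)$ only from negative to positive.
Hence \eqref{eq:Psi} has at most one solution, and the minimizer is unique.

An arbitrary $P$ is a limit of PMFs $P_k$ of the above kind.
Let $R$ and $R'$ have finite divergence from $P$, and let $\lambda \in (0,1)$.
By the convexity just proved, there are PMFs $R_k$ with
\begin{align}
D(R_k\|P_k) &\le \lambda D(R\|P_k) + \bl D(R'\|P_k),\\
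I(R_k) &\le \lambda I(R) + \bl I(R').
\end{align}
By lower semicontinuity, a limit point of $\{R_k\}$ satisfies the same inequalities with $P$ in place of $P_k$.
\end{proof}

\begin{Example}
\label{exa:ternary}
The set $\set{S}$ is not convex for
\begin{equation}
P = \frac{1}{1386} \begin{pmatrix} 648 & 73 & 0\\ 0 & 584 & 81 \end{pmatrix}.
\end{equation}
\end{Example}

\begin{proof}
Take $\alpha = \frac{1}{3}$ and $Q_X = (t^3,1)/(1 + t^3)$ with $t \in [0,\infty]$.
By H\"older's inequality, $\sum P^{1/3} (Q_X Q_Y)^{2/3}$ is maximized uniquely by $Q_Y \propto (648 t^6, 73 (t^2 + 2)^3, 81)$, and $1386$ times the cube of the maximum is
\begin{multline}
\frac{648 t^6 + 73 (t^2 + 2)^3 + 81}{(1 + t^3)^2}\\
= 729 - \frac{2 (2t - 1)^2 (t - 4)^2 (t^2 + 9t + 2)}{(1 + t^3)^2}.
\end{multline}
This is maximal exactly at $t = \frac{1}{2}$ and $t = 4$.
So $F_{1/3}$ has exactly two minimizers,
\begin{equation*}
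\frac{1}{729} \begin{pmatrix} 8 & 73 & 0\\ 0 & 584 & 64 \end{pmatrix}\!, \quad
\frac{1}{38025} \begin{pmatrix} 32768 & 4672 & 0\\ 0 & 584 & 1 \end{pmatrix}\!.
\end{equation*}
Their mutual informations are $\frac{8}{81} h(\frac{1}{9}) \approx 0.0345$ and $h(\frac{1}{65}) - \frac{584}{4225} h(\frac{1}{9}) \approx 0.0313$.
These differ, so $\ell_{1/3}$ contains exactly two points of $\set{S}$.
\end{proof}

\begin{Example}
\label{exa:qubit}
Let $u,v \in \mathbb{C}^2$ be unit vectors with $\lvert\langle u|v\rangle\rvert^2 = c \triangleq \frac{14}{39}$, let $u^\perp$ be a unit vector orthogonal to $u$, and let
\begin{gather}
A \triangleq \proj{u} + \epsilon \proj{u^\perp}, \quad B \triangleq r \proj{v},\\
\rho \propto \proj{0} \otimes A^3 + \proj{1} \otimes B^3.
\end{gather}
For every sufficiently small $\epsilon > 0$, there is an $r > 0$ for which $\set{S}$ is not convex.
\end{Example}

\begin{proof}
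Replacing $\sigma$ with its diagonal does not increase $\psi_{\sigma \otimes \tau}(\alpha)$ for any $\alpha$, by Jensen's inequality.
We may thus restrict ourselves to $\sigma = \diag(t^3,1)/(1 + t^3)$ with $t \in [0,\infty]$.
Let $\alpha = \frac{1}{3}$ and $C \triangleq t^2 A + B$.
By H\"older's inequality, the unique optimal $\tau$ is proportional to $C^3$, and the optimal values of $t$ are the maximizers of $G(t) \triangleq \tr[C^3]/(1 + t^3)^2$.
At $(\epsilon,r) = (0,1)$, we have $\tr[C^3] = t^6 + 3ct^4 + 3ct^2 + 1$ and
\begin{equation}
117 \, G(t) = 125 - \frac{2 (2t - 1)^2 (t - 2)^2 (t^2 + 5t + 1)}{(1 + t^3)^2}.
\end{equation}
The global maxima are at $t = \frac{1}{2}$ and $t = 2$, and both are nondegenerate.
For $(\epsilon,r)$ near $(0,1)$, they continue smoothly to two local maxima, which are the only candidates for global maxima.
At $(0,1)$, the derivatives of their heights with respect to $r$ are $(108c + 192)/81$ and $(72c + 3)/81$.
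As these differ, the implicit function theorem provides a smooth $r(\epsilon)$ with $r(0) = 1$ for which the two heights agree.

There are then exactly two optimal product states $\omega_1$ and $\omega_2$ of the above form.
By Lemmas~\ref{lma:tangent} and \ref{lma:criterion}, it remains to show that $\psi_{\omega_1}'(\frac{1}{3}) \ne \psi_{\omega_2}'(\frac{1}{3})$.
We have
\begin{align}
\psi_\omega'(\tfrac{1}{3}) &= \frac{\tr[\rho^{1/3} \omega^{2/3} \log \omega] - \tr[\rho^{1/3} (\log \rho) \, \omega^{2/3}]}{\tr[\rho^{1/3} \omega^{2/3}]}\\
&= \xi(\epsilon,r,t) - 3 \epsilon \log \epsilon \cdot \frac{t^2 \langle u^\perp| C^2 |u^\perp\rangle}{\tr[C^3]}, \label{eq:epslog}
\end{align}
where we have separated the contribution of $A \log A = \epsilon \log \epsilon \, \proj{u^\perp}$.
The remainder $\xi$ is smooth near $(0,1,\frac{1}{2})$ and $(0,1,2)$, because $\omega$ is positive definite there.
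It takes the same value at these two points, by the symmetry that exchanges $0$ with $1$ and $u$ with $v$.
The fraction in \eqref{eq:epslog} equals $\frac{117}{125} (1-c) \, t^2/(1 + t^3)^2$ at these points, and $t^2/(1 + t^3)^2$ takes the distinct values $\frac{16}{81}$ and $\frac{4}{81}$.
The two derivatives thus differ by a nonzero multiple of $\epsilon \log \epsilon$ plus $O(\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alphabets}]
By Lemma~\ref{lma:hull}, the question is whether $\set{S}$ is always convex.
If one system is trivial, then $\rho \in \set{Q}$ and $\set{S} = [0,\infty)^2$.
Binary alphabets are covered by Lemma~\ref{lma:binary}.
In all other cases, Example~\ref{exa:ternary}, its transpose, or Example~\ref{exa:qubit} can be embedded into the given systems.
An embedding does not change the achievable pairs, because it and a left inverse are local channels, which map product states to product states.
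\end{proof}

\appendix

\begin{proof}[Proof of Lemma~\ref{lma:ns}]
Since $T \ge T^2$ and $1 - T \ge (1-T)^2$, the left-hand side of \eqref{eq:nslower} is at least
\begin{equation}
\sum_{i,j} \min\{a_i,b_j\} \bigl(\lvert\langle f_j|(1-T)|e_i\rangle\rvert^2 + \lvert\langle f_j|T|e_i\rangle\rvert^2\bigr),
\end{equation}
and \eqref{eq:nslower} follows from $\lvert x \rvert^2 + \lvert y \rvert^2 \ge \frac{1}{2} \lvert x + y \rvert^2$.

The projection onto the positive eigenspace of $A - B$ minimizes the left-hand side of \eqref{eq:nsupper}, so it suffices to find some test that satisfies \eqref{eq:nsupper}.
Define
\begin{equation}
K \triangleq \sum_{a_i > b_j} \lvert f_j\rangle \langle f_j|e_i\rangle \langle e_i\rvert, \quad M \triangleq (1-K)^\dagger (1-K).
\end{equation}
Then $1 - K$ is the corresponding sum over $a_i \le b_j$, and
\begin{equation}
\tr[AM] + \tr[BKK^\dagger] = m(A,B). \label{eq:split}
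\end{equation}
Let $\Pi$ be the spectral projection of $M$ for $[0,\frac{1}{4}]$, and let $T$ project onto the range of $K\Pi$.
Every $x$ in the range of $\Pi$ satisfies $\lVert Kx \rVert \ge \frac{1}{2} \lVert x \rVert$.
The nonzero singular values of $K\Pi$ are thus at least $\frac{1}{2}$, so
\begin{equation}
T \le 4 K \Pi K^\dagger \le 4 K K^\dagger. \label{eq:TK}
\end{equation}
Since $(1-T) K \Pi = 0$, we have $1 - T = (1-T)(1-\Pi) + (1-T)(1-K)\Pi$, and hence
\begin{align}
&\lVert (1-T) A^{1/2} \rVert_2 \nonumber\\*
&\quad\le \lVert (1-\Pi) A^{1/2} \rVert_2 + \lVert (1-K) \Pi A^{1/2} \rVert_2\\
&\quad\le 2 \sqrt{\tr[AM(1-\Pi)]} + \sqrt{\tr[AM\Pi]} \label{eq:nsa}\\
&\quad\le \sqrt{5 \tr[AM]}, \label{eq:nsb}
\end{align}
where \eqref{eq:nsa} holds because $\Pi$ commutes with $M$ and $1 - \Pi \le 4M(1-\Pi)$, and \eqref{eq:nsb} is the Cauchy--Schwarz inequality.
Combining \eqref{eq:split}, \eqref{eq:TK}, and \eqref{eq:nsb} completes the proof.
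\end{proof}

\begin{proof}[Proof of Lemma~\ref{lma:infinite}]
Suppose that $(a,b)$ is not achievable.
We show that it lies in $\set{S}$.
On each of the two spaces, fix an orthonormal basis, let $\Pi_k$ project onto its first $k$ vectors, and consider the channel
\begin{equation}
\sigma \mapsto \Pi_k \sigma \Pi_k + \tr[(1 - \Pi_k) \sigma] \, \proj{1}.
\end{equation}
Let $\rho_k$ be the image of $\rho$ under the two local channels.
Then, $\rho_k \to \rho$ in trace norm.
Local channels preserve product states, so $(a,b)$ is not achievable for the finite-dimensional state $\rho_k$.
By Lemma~\ref{lma:glrt}, there are product states $\omega_k = \sigma_k \otimes \tau_k$ with
\begin{equation}
\tr[\rho_k^\alpha \omega_k^\ba] \ge e^{-\alpha a - \ba b} \quad \text{for all } \alpha \in (0,1). \label{eq:truncated}
\end{equation}
Along a subsequence, $\sigma_k$ and $\tau_k$ converge in the weak operator topology to positive operators $\sigma$ and $\tau$ of trace at most one.
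Then $\omega_k$ converges weakly to $\omega \triangleq \sigma \otimes \tau$.

Fix $\alpha$, and let $\Pi$ project onto the first $N$ vectors of an eigenbasis of $\rho$.
By the facts in Section~\ref{sec:prelim} and H\"older's inequality,
\begin{multline}
\tr[\rho_k^\alpha \omega_k^\ba] \le \lVert \rho_k - \rho \rVert_1^\alpha + \bigl(\tr[\rho (1 - \Pi)]\bigr)^\alpha\\
+ \tr[\rho^\alpha (\Pi \omega_k \Pi)^\ba].
\end{multline}
As $k \to \infty$, $\Pi \omega_k \Pi \to \Pi \omega \Pi$ in trace norm, and as $N \to \infty$, $\Pi \omega \Pi \to \omega$ in trace norm.
With \eqref{eq:truncated}, we obtain $\tr[\rho^\alpha \omega^\ba] \ge e^{-\alpha a - \ba b}$ for every $\alpha$.
In particular, $\omega \ne 0$.
Normalizing $\omega$ can only increase the left-hand side, so $(a,b) \in \set{S}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lma:atom}]
Choose a prime $p$ and a nonempty set $\set{Z} \subseteq \mathbb{F}_p$ such that $\theta \triangleq \lvert\set{Z}\rvert/p$ satisfies $\lvert \gamma + \log \theta \rvert \le \epsilon/2$.
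Let $\set{X} = \set{Y} = \mathbb{F}_p^k$ and $M \triangleq p^k$.
Let $G(x,y)$ be one if $\langle x,y \rangle \in \set{Z}$ and zero otherwise, and let $\Delta(x,y) \triangleq G(x,y) - \theta$.

By Fourier expansion of the indicator of $\set{Z}$, the matrix $\Delta$ is a linear combination, with coefficients of modulus at most one, of the $p - 1$ matrices $(e^{2\pi i j \langle x,y \rangle/p})_{x,y}$ with $j \ne 0$.
Each of these is $\sqrt{M}$ times a unitary.
Hence $\lVert \Delta \rVert_{2 \to 2} \le p \sqrt{M}$, and clearly $\lVert \Delta \rVert_{1 \to \infty} \le 1$.
The number $K$ of ones in $G$ thus satisfies $K/M^2 \to \theta$ as $k \to \infty$.
Let $P \triangleq G/K$.
Comparing it with the uniform PMF gives
\begin{equation}
I(P) \le \log (M^2/K) \to -\log \theta.
\end{equation}

Let $\alpha \triangleq s/(1+s) \le \frac{1}{2}$.
By the Riesz--Thorin theorem, $\lVert \Delta \rVert_{1/\ba \to 1/\alpha} \le (p \sqrt{M})^{2\alpha}$.
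For all PMFs $Q_X$ and $Q_Y$, the vectors $Q_X^\ba$ and $Q_Y^\ba$ have unit $\ell_{1/\ba}$-norm and $\ell_1$-norm at most $M^\alpha$.
Therefore,
\begin{equation}
\sum P^\alpha (Q_X Q_Y)^\ba \le K^{-\alpha} \bigl(\theta M^{2\alpha} + p^{2\alpha} M^\alpha\bigr) \to \theta^\ba.
\end{equation}
By \eqref{eq:gibbs} with $Q = R_X R_Y$, it follows that $I(R) + s D(R\|P) \ge -\log \theta - o(1)$ uniformly in $R$.
Any sufficiently large $k$ proves the lemma.
\end{proof}

\end{document}
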